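\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Hardness of Minimal Seeds and Retained Energy in\\Steadily Forced Two-Dimensional Navier--Stokes Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider a steady Navier--Stokes flow on the flat two-torus, given as a rational trigonometric polynomial and maintained by a time-independent body force. Approximating the amplitude of its minimal seed, the smallest perturbation that fails to decay, is PSPACE-hard within some fixed positive power of the input size, even for locally exponentially stable flows. Approximating the maximum retained energy fraction at a given time and amplitude is NP-hard at every fixed additive error below $1/2$, even when all perturbations up to that amplitude decay exponentially. Wave numbers, Reynolds numbers and time horizons are polynomially bounded, and perturbations range over all mean-zero divergence-free $L^2$ fields. Both results follow from one polynomial-time construction. It turns a rational polynomial vector field of fixed degree, vanishing at the origin, into a steady flow whose small perturbations follow that field and reproduce its Euclidean energy, up to rescaling and an inverse-polynomial defect.
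\end{abstract}

\section{Introduction}
A finite disturbance can destroy a linearly stable flow. Nonlinear stability analysis measures this risk by optimizing over initial disturbances, usually by local search \cite{pringle,kerswell}.

Every smooth mean-zero divergence-free field $U$ on $\mathbb T^2=(\R/2\pi\mathbb Z)^2$ is a steady Navier--Stokes flow with viscosity one and force $-\Delta U+U\cdot\nabla U$. Its mean-zero perturbations solve
\begin{equation}\label{eq:ns}
 \partial_tw+U\cdot\nabla w+w\cdot\nabla U+w\cdot\nabla w+\nabla\pi=\Delta w,\qquad \nabla\cdot w=0.
\end{equation}
In the $L^2$ norm, the maximum retained energy fraction and the minimal seed amplitude are
\begin{equation}\label{eq:quantities}
 M_T(R)=\sup_{\|w(0)\|=R}\frac{\|w(T)\|^2}{R^2},\qquad
 R_*=\inf\{\|w(0)\|: w(t)\not\to0\},
\end{equation}
with $\inf\emptyset=\infty$. We ask whether an algorithm can guarantee these values in time polynomial in the Reynolds number and the resolution of $U$.

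\subsection{Related work}
Stability problems for polynomial ordinary differential equations are NP-hard \cite{ahmadi,ten}. Our starting point is Bhattacharjee's theorem \cite{source} that retained energy is NP-hard to estimate, at every additive error below $1/2$, in globally stable quadratic systems with the energy balance of a fluid. That reduction chooses the nonlinearity freely. In \eqref{eq:ns}, the nonlinearity, domain and viscosity are fixed, so hardness for model systems leaves open whether certified methods for fluids, such as sum-of-squares bounds \cite{goulart}, could be efficient.

Pol\'a\v cik \cite{polacik} realized prescribed dynamics on invariant manifolds of parabolic equations, and Vakulenko \cite{vak1,vak2} did so for fluids coupled to heat. Tao \cite{tao} embedded energy-conserving quadratic systems in Euler flows on suitably chosen manifolds. Homoclinic tangles have been constructed for forced Navier--Stokes flow on tori \cite{chaos}. A reduction to \eqref{eq:quantities} additionally needs polynomial bounds on the flow and control of every initial field in an $L^2$ ball. The Turing-complete flows of \cite{cardona,openai} compute with particle paths and do not address stability of the velocity.

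We use three classical ideas: the anisotropic kinetic alpha effect of Frisch, She and Sulem \cite{frisch}, averaging over fast waves \cite{embid}, and Branicky's clocked iteration with two registers \cite{branicky}. For polynomial dynamics and PSPACE, see also \cite{bournez}.

\subsection{Contributions}
We prove that approximating $R_*$ within some fixed power of the input size is PSPACE-hard for locally exponentially stable flows (Theorem~\ref{thm:seed}). Estimating $M_T(R)$ at any fixed additive error below $1/2$ is NP-hard, even when every perturbation of norm at most $R$ decays exponentially (Theorem~\ref{thm:retained}). Both statements hold with all numbers written in unary.

The main tool simulates any polynomial system of fixed degree with an equilibrium at zero by a steady flow of polynomial size (Theorem~\ref{thm:sim}). Small-scale stirring first produces an arbitrary local stress. One part of this stress makes all Fourier modes oscillate rapidly, except three families of shear flows. Shear flows in different directions cross each other, so another part can couple them through a prescribed matrix. The Navier--Stokes nonlinearity then supplies the products.

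The body force is designed as part of the reduction. Our decay guarantees concern a ball of initial data, and we make no claim of global stability.

\subsection{Preliminaries and notation}
The space $X$ consists of real mean-zero divergence-free $L^2$ fields, with normalized measure. Its complexification has the orthonormal basis $e_k=ik^\perp|k|^{-1}e^{ik\cdot x}$, where $k\in\mathbb Z^2\setminus\{0\}$ and $k^\perp=(-k_2,k_1)$. The space $X^s$ has norm $\|v\|_s^2=\sum|k|^{2s}|v_k|^2$, and $\|\cdot\|_{s\to s'}$ is the operator norm from $X^s$ to $X^{s'}$. With the Leray projection $\mathbb P$, put
\[
 A=-\Delta,\qquad B(u,v)=\tfrac12\mathbb P\nabla\cdot(u\otimes v+v\otimes u),\qquad L_U=A+2B(U,\cdot).
\]
Then \eqref{eq:ns} reads $\dot w+L_Uw+B(w,w)=0$. Each $w(0)\in X$ has a unique global solution in $C([0,\infty);X)\cap L^2_{\rm loc}X^1$, with $\dot w\in L^2_{\rm loc}X^{-1}$ \cite{temam}. Differential inequalities hold almost everywhere.

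An operator $E$ has entries $E_{lk}=\ip{Ee_k}{e_l}$. The norm $|E|_*=\sum_\xi\sup_k|E_{k+\xi,k}|$ is submultiplicative and dominates $\|E\|_{0\to0}$. We have
\begin{equation}\label{eq:lady}
 \|B(u,v)\|_{-1}\leq\|u\|_{L^4}\|v\|_{L^4},\qquad
 \|Ev\|_{L^4}^2\leq C|E|_*^2\|v\|\|v\|_1.
\end{equation}
The second bound is Ladyzhenskaya's inequality, applied to each diagonal of $E$ after removing the factor $e^{i\xi\cdot x}$.

A rational number has \emph{height} at most $H\geq2$ if $H$ bounds its numerator and denominator. A trigonometric polynomial has height at most $H$ if $H$ bounds its wave numbers and the heights of the real and imaginary parts of its coefficients. Inputs include a unary bound $H$ on all heights. In particular, the Reynolds number $\|U\|_{L^\infty}$ is $O(H^3)$. An approximation of $a$ within factor $\alpha$ lies in $[a/\alpha,\alpha a]$.

We write $O_H(a)$ for a quantity bounded by $H^{O(1)}a$. For integer parameters, $a\ll b$ means that $b$ is chosen as a sufficiently large fixed power of $a\geq2$. Exponents depend only on a fixed degree or a fixed language.

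\section{Small-scale stirring and effective stresses}
For real vector-valued trigonometric polynomials $\alpha,\beta$, define
\begin{equation}\label{eq:stress}
 D[\alpha,\beta]v=\mathbb P\nabla\cdot
 \begin{pmatrix}\beta\cdot v&\alpha\cdot v\\ \alpha\cdot v&-\beta\cdot v\end{pmatrix}.
\end{equation}
We call $D=D[\alpha,\beta]$ a \emph{stress operator}. Its entries are
\begin{equation}\label{eq:entries}
 D_{lk}=\frac{i}{|k||l|}\Big[(l_1^2-l_2^2)\hat\alpha(l-k)-2l_1l_2\hat\beta(l-k)\Big]\cdot k^\perp.
\end{equation}
If $\alpha,\beta$ have height at most $H$, then $\|D\|_{0\to-1}=O_H(1)$, and this bound survives deleting any set of entries. Every stress operator can be produced by a rapidly oscillating steady flow.

\begin{lem}[Effective stress]\label{lem:stress}
Let $\alpha,\beta$ have height at most $H$, and let the integer $1/\epsilon$ exceed a sufficiently large fixed power of $H$. In time $\epsilon^{-O(1)}$ one can compute a flow $U$ of height $\epsilon^{-O(1)}$ for which there is a bounded operator $\Theta:X\to X^1$ with
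\[
 |\Theta|_*+\|\Theta\|_{-1\to-1}+\big\|(I+\Theta)L_U(I+\Theta)^{-1}-A-D\big\|_{1\to-1}=O_H(\epsilon).
\]
\end{lem}
\begin{pf}
Appendix~\ref{app:stress} constructs a real function $\psi(x,\xi)=\sum_{K\in\mathcal K}\psi_K(x)e^{iK\cdot\xi}$. Here $\mathcal K\subset\mathbb Z^2\setminus\{0\}$ is a fixed finite set, and each $\psi_K$ has wave numbers at most $H$ and height $O_H(1)$. It has the following property. Freeze $x$, put $u=\nabla_\xi^\perp\psi$, start from a constant vector $v_0$, and define in the variable $\xi$
\begin{equation}\label{eq:cell}
 v_q=-2A^{-1}B(u,v_{q-1}),\qquad
 \sigma_q(x)v_0=\int_{\mathbb T^2}(u\otimes v_{q-1}+v_{q-1}\otimes u)\,d\xi .
\end{equation}
Then $\sigma_1=\sigma_2=\sigma_3=0$, and $\sigma_4(x)v$ is the matrix in \eqref{eq:stress}.

Set $N=\epsilon^{-4}\geq80H$ and $U=\epsilon\nabla^\perp[\psi(x,Nx)]$. Let $B_U=2B(U,\cdot)$, let $\Pi$ project onto $|k|\leq N/10$, and put $\Theta=A^{-1}(I-\Pi)B_U$. Since $|(B_U)_{lk}|\leq2|l||\hat U(l-k)|$ and $\sum|\hat U|=O_H(\epsilon N)$,
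\[
 \|B_U\|_{0\to-1}=O_H(\epsilon N),\qquad |\Theta|_*=O_H(\epsilon).
\]
Thus $\Theta$ maps $X$ to $X^1$. Its nonzero entries have $|k|\leq|l|+O(N)=O(|l|)$, which gives the bound on $X^{-1}$. From $L_U=A(I+\Theta)+\Pi B_U$ we obtain
\begin{equation}\label{eq:series}
 L_U(I+\Theta)^{-1}=A+\sum_{q\geq1}\Pi B_U(-\Theta)^{q-1}.
\end{equation}
It suffices to show that the sum equals $D+O_H(\epsilon)$ from $X^1$ to $X^{-1}$, because left multiplication by $I+\Theta$ adds an error of the same size.

A field with wave numbers above $N/20$ satisfies $\|v\|\leq20\|v\|_1/N$. On such fields, both the sum and $D$ are $O_H(\epsilon)$. On all fields, the terms $q\geq5$ total $O_H(\epsilon^5N)=O_H(\epsilon)$.

It remains to apply a term $q\leq4$ to a mode $ve^{ik\cdot x}$ with $|k|\leq N/20$. Expand each copy of $U$ into wave vectors $NK^j+\kappa^j$, where $|\kappa^j|\leq H$. The projections retain exactly the sequences with $K^1+\dots+K^q=0$ and no vanishing proper initial sum. These are also the sequences that contribute to $\sigma_q$. Before the final $\mathbb P\nabla\cdot$, each produces the stress
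\[
 \epsilon^qN\prod_{j}\hat\psi_{K^j}(\kappa^j)\;
 m_{K^1\dots K^q}\Big(\frac kN,\frac{\kappa^1}N,\dots,\frac{\kappa^q}N\Big)v\;
 e^{i(k+\sum_j\kappa^j)\cdot x}.
\]
The tensor $m$ is one of finitely many rational functions. Its denominators are powers of the intermediate wave numbers divided by $N$, and these ratios are at least $9/10$. Setting its arguments to zero therefore changes it by $O((|k|+H)/N)$. By Plancherel's theorem and summation over sequences, the stress changes by $O_H(\epsilon^q)\|v\|_1$ in $L^2$. After this replacement the stress is $\epsilon^qN\sigma_q(x)v$. Since $\epsilon^4N=1$, the four terms give $Dv$.
\end{pf}

\section{Resonant shear flows}
Stress operators have local coefficients, whereas a reduction must connect arbitrary variables. A large constant stress selects the connections that we need. By \eqref{eq:entries}, the operator $J=D[0,-\tfrac12(1,1)]$ is skew, with
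\[
 Je_k=i\omega(k)e_k,\qquad \omega(k)=\frac{k_1k_2(k_1-k_2)}{|k|^2}.
\]
The \emph{resonant part} $\bar D$ of $D$ keeps the entries with $\omega(l)=\omega(k)$ and deletes the others.

\begin{thm}[Normal form]\label{thm:normal}
Let $\alpha,\beta$ have height at most $H$, and let $1/\delta\geq2$ be an integer. In time $(H/\delta)^{O(1)}$ one can compute an integer $\Lambda$ and a flow $U$ of height $(H/\delta)^{O(1)}$ with the following property. There is an operator $S$, invertible on $X^1$, $X$ and $X^{-1}$, with $\|S-I\|_{0\to0}\leq\delta$, such that every solution of \eqref{eq:ns} gives a solution $v=S^{-1}w$ of
\begin{equation}\label{eq:normal}
 \dot v+(A+\Lambda J+\bar D)v+B(v,v)=\mathcal R,\qquad
 \|\mathcal R\|_{-1}\leq\delta(1+\|v\|)\|v\|_1 .
\end{equation}
\end{thm}
\begin{pf}
Choose $H/\delta\ll N_0\ll\Lambda\ll1/\epsilon$, and let $\Pi_0$ project onto $|k|\leq N_0$. Define the real finite-rank operator $G$ by
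\[
 G_{lk}=-\frac{D_{lk}}{i\Lambda(\omega(l)-\omega(k))}\qquad
 \text{if }|k|\leq N_0\text{ and }\omega(l)\neq\omega(k),
\]
with all other entries zero. A nonzero difference $\omega(l)-\omega(k)$ has modulus at least $|k|^{-2}|l|^{-2}$. Hence $|G|_*$ and all norms of $G$ between $X^{-1}$, $X$ and $X^1$ are $O_{N_0}(1/\Lambda)$. Since $\Lambda(JG-GJ)=-(D-\bar D)\Pi_0$,
\[
 (A+\Lambda J+D)(I+G)-(I+G)(A+\Lambda J+\bar D)
 =(D-\bar D)(I-\Pi_0)+(A+D)G-G(A+\bar D).
\]
From $X^1$ to $X^{-1}$, the right side has norm $O_H(1/N_0)+O_{N_0}(1/\Lambda)$.

Apply Lemma~\ref{lem:stress} to the stress operator $\Lambda J+D$, and put $S=(I+\Theta)^{-1}(I+G)$. It is invertible on $X$ and $X^{-1}$ by smallness, and on $X^1$ because $\Theta$ and $G$ map $X$ into $X^1$. Our choices make $S^{-1}L_US$ differ from $A+\Lambda J+\bar D$ by at most $\delta$ from $X^1$ to $X^{-1}$. They also make $|S-I|_*$ and $\|S^{-1}-I\|_{-1\to-1}$ smaller than any prescribed fixed multiple of $\delta$. By \eqref{eq:lady},
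$\|S^{-1}B(Sv,Sv)-B(v,v)\|_{-1}\leq\delta\|v\|\|v\|_1$.
\end{pf}

The kernel of $J$ is $Z=Z_1\oplus Z_2\oplus Z_3$, where the summands consist of the shear flows
\[
 (0,a(x_1)),\qquad (a(x_2),0),\qquad a(x_1+x_2)(1,-1),
\]
respectively. Their modes of \emph{index} $j\geq1$ have wave vectors $\pm(j,0)$, $\pm(0,j)$ and $\pm(j,j)$. Every resonant part preserves $Z$ and $Z^\perp$. On $Z$, it equals $D$ followed by orthogonal projection onto $Z$. We first cancel viscosity on a subspace of prescribed dimension without creating any instability.

\begin{lem}[Neutral modes]\label{lem:neutral}
Let $n$ be even and $\mathcal I=\{1,3,\dots,n-1\}$. Put
\[
 D_0=D\Big[-2(1,1)\sum_{j\in\mathcal I}j\sin j(x_1+x_2),\,0\Big],\qquad L_0=A+\bar D_0 .
\]
Then $L_0$ is symmetric. Its kernel has the orthonormal basis $\phi_1,\dots,\phi_n$ formed by $(\cos jx_2,\cos jx_1)$ and $(\sin jx_2,-\sin jx_1)$ for $j\in\mathcal I$. Moreover,
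\begin{equation}\label{eq:gap}
 \ip{L_0v}{v}\geq(2n)^{-2}\Big\|v-\sum_a\ip{v}{\phi_a}\phi_a\Big\|_1^2,
\end{equation}
and $L_0=A$ on all modes of $Z$ with index outside $\mathcal I$.
\end{lem}
\begin{pf}
Write $k_\pm=k_1\pm k_2$. By \eqref{eq:entries}, nonzero entries of $D_0$ have $l=k+(j,j)$ with $|j|\in\mathcal I$, and equal $-jl_+k_-^2/(|k||l|)$. They vanish if $k_-=0$. Otherwise,
\[
 \omega(k)=\frac{k_-}{2}\,\frac{k_+^2-k_-^2}{k_+^2+k_-^2}
\]
is strictly monotone in $k_+^2$, so resonance means $l_+=-k_+=j$. Thus $L_0=A$ except on disjoint pairs of modes. On each pair $|l|=|k|$, and the matrix is
\[
 |k|^2\begin{pmatrix}1&-c\\-c&1\end{pmatrix},\qquad
 c=\frac{4j^2k_-^2}{(j^2+k_-^2)^2}=1-\Big(\frac{j^2-k_-^2}{j^2+k_-^2}\Big)^2 .
\]
Take $j>0$. If $|k_-|\neq j$, the modes lie outside $Z$, and $1-c\geq(j-|k_-|)^2/(j+|k_-|)^2\geq(2j+1)^{-2}$. If $|k_-|=j$, the null vector is $e_{(-j,0)}+e_{(0,j)}$ or its conjugate. Real and imaginary parts give the stated basis.
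\end{pf}

Next we connect any mode of $Z_1$ to any mode of the other two families. Using odd indices isolates the only side effect.

\begin{lem}[Couplings]\label{lem:couple}
Let $h\in Z_1$, and let $f$ belong to $Z_2$ or $Z_3$. Suppose that each has a single odd index. There is a stress operator whose resonant part on $Z$ is
\[
 v\mapsto\ip hv f+Ev,
\]
where $E$ vanishes on $Z_1\oplus Z_2$ and takes values in the modes of $Z_1\oplus Z_2$ with even index.
\end{lem}
\begin{pf}
Write $h=(0,a(x_1))$. If $f=(b'(x_2),0)$ with $b$ of mean zero, take $\alpha=(0,a(x_1)b(x_2))$ and $\beta=0$. This operator annihilates $Z_2$. By \eqref{eq:entries} it has no output in $Z_3$. For $v\in Z_1$, averaging the stress over $x_1$ gives the output $\ip hvf$ in $Z_2$. Averaging over $x_2$ gives no output in $Z_1$. A wave vector $\kappa$ of $\alpha$ carries the diagonal to an axis only at index $|\kappa_1-\kappa_2|$, which is even.

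If $f=b'(x_1+x_2)(1,-1)$ with $b$ of mean zero, take $\alpha=0$ and $\beta=(0,a(x_1)b(x_1+x_2))$. This operator annihilates $Z_2$ and has no output in $Z_1\oplus Z_2$. The part of $\beta\cdot v$ with diagonal wave vectors is $\ip hv\,b(x_1+x_2)$ for $v\in Z_1$. It is zero for $v\in Z_3$, because $a$ has mean zero. Here $E=0$.
\end{pf}

\section{Simulation of polynomial systems}
Let $F$ be a vector field on $\R^n$ and $p\geq10$. Given scales $r,\tau>0$, write solutions of \eqref{eq:ns} as $W(s)=w(\tau s)/r$, with primes denoting $d/ds$. We say that $(U,r,\tau)$ \emph{$p$-simulates} $F$ if there are a bounded linear map $z:X\to\R^n$ and a continuous function $Y:X\to[0,\infty)$, both absolutely continuous along solutions, with three properties.
\begin{enumerate}
\item[(S1)] If $\|W\|\leq p$, then $\big||z|^2+Y-\|W\|^2\big|\leq\|W\|^2/p$.
\item[(S2)] Along every solution, while $\|W\|\leq p$, the defect $e=z'-F(z)$ satisfies
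\[
 Y'+p\,(Y+|e|^2)\leq|z|^2/p .
\]
\item[(S3)] There is a continuous map $\Sigma:\R^n\to X$ with $\Sigma(0)=0$, $z(\Sigma(b))=b$ and $Y(\Sigma(b))=0$ for all $b$.
\end{enumerate}
Thus $Y$ accounts for all energy outside the simulated state. By (S2) it dissipates quickly and has little effect on $z$, even if it initially holds all the energy.

\begin{thm}[Simulation]\label{thm:sim}
Fix $d\geq2$. Let $F$ be a rational polynomial vector field on $\R^n$ of degree at most $d$, with $F(0)=0$. Let the integer $p\geq10$ bound $n$, the coefficients and their common denominator. In time $p^{O(1)}$ one can compute $U$, $r$ and $\tau$, all of height $p^{O(1)}$, that $p$-simulate $F$.
\end{thm}
\begin{pf}
\emph{Quadratic fields in even dimension.} Write $F(z)=Lz+Q(z)$, with $L$ linear and
\[
 Q_c(z)=\sum_{\nu:\,c_\nu=c}\gamma_\nu z_{a_\nu}z_{b_\nu},
\]
where $\nu=1,2,\dots$ lists at most $n^3$ monomials. Split $\phi_a=h_a+g_a$ with $h_a\in Z_1$ and $g_a\in Z_2$. Then $\ip{h_a}{\phi_b}=\ip{g_a}{\phi_b}=\delta_{ab}/2$. Give monomial $\nu$ the unused odd index $j=n+2\nu-1$ and the three shear flows
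\[
 f_\nu=(\cos jx_2,0),\qquad f_\nu^\circ=\sin j(x_1+x_2)\,(1,-1),\qquad f_\nu^*=\Big(0,\frac4j\cos jx_1\Big).
\]
The off-diagonal entry of $f_\nu\otimes f^\circ_\nu+f^\circ_\nu\otimes f_\nu$ has $x_2$-average $-\frac12\sin jx_1$. Hence
\begin{equation}\label{eq:triad}
 \ip{2B(f_\nu,f_\nu^\circ)}{f_\nu^*}=-1 .
\end{equation}
Summing the operators of Lemma~\ref{lem:couple} gives stress operators $D_1,D_2$ that satisfy, on $Z$,
\begin{align*}
 \bar D_1v&=-2\sum_\nu\Big[\ip{h_{a_\nu}}vAf_\nu+\ip{h_{b_\nu}}vAf^\circ_\nu+\gamma_\nu\ip{Af^*_\nu}vg_{c_\nu}\Big]+E_1v,\\
 \bar D_2v&=-4\sum_{a,c}L_{ca}\ip{h_a}vg_c+E_2v,
\end{align*}
with side effects $E_1,E_2$ as in that lemma.

Choose $p\ll1/\eta\ll1/r$, and put $\mu=r\eta^3$ and $\tau=1/\mu$. Apply Theorem~\ref{thm:normal} to $D=D_0+\eta D_1+\mu D_2$ with $\delta=r^2$. The coefficients of $D$ have height $p^{O(1)}$. Indeed, apart from the common denominators of $F$, $\eta$ and $\mu$, a Fourier coefficient has only a fixed integer and the indices determined by its wave vector in its denominator.

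Put $L_1=L_0+\Lambda J+\eta\bar D_1$, and define $\iota:\R^n\to Z$ and $\ell:X^{-1}\to\R^n$ by
\begin{align*}
 \iota z&=\sum_az_a\phi_a+\eta\sum_\nu\Big[z_{a_\nu}f_\nu+z_{b_\nu}\big(f_\nu^\circ-\eta A^{-1}E_1f^\circ_\nu\big)\Big],\\
 (\ell v)_c&=\Big\langle v,\ \phi_c+\eta\sum_{\nu:\,c_\nu=c}\gamma_\nu f_\nu^*\Big\rangle .
\end{align*}
Axis modes of even index are annihilated by $\bar D_1$, $\bar D_2$ and $\ell$. Using Lemma~\ref{lem:neutral}, substitution gives the exact identities
\begin{equation}\label{eq:exact}
 \ell\iota=I,\qquad L_1\iota=0,\qquad \ell L_1=0,\qquad \ell\bar D_2\iota=-L,\qquad \ell B(\iota z,\iota z)=-\eta^3Q(z).
\end{equation}
For the last one, parallel shear flows do not interact. Any other triad in $Z$ has one mode in each family, all with the same index. Its $Z_3$ mode must come from $\iota z$, so this index belongs to a monomial, and \eqref{eq:triad} applies.

If $\ell y=0$, then $|\ip y{\phi_a}|=O_p(\eta)\|y\|$ for every $a$. Since $J$ is skew and $\|\bar D_1\|_{1\to-1}=O_p(1)$, the gap \eqref{eq:gap} gives
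\begin{equation}\label{eq:coercive}
 \ip{L_1y}y\geq(3n)^{-2}\|y\|_1^2\qquad(\ell y=0).
\end{equation}

Set $V=S^{-1}W$, $z=\ell V$, $y=V-\iota z$, $Y=\|y\|^2$ and $\Sigma=S\iota$. Property (S3) is immediate. The maps $\iota$ and $\ell$ are within $O_p(\eta)$ of an isometry and its adjoint, and $\|S-I\|_{0\to0}\leq r^2$. This proves (S1).

Below, $C$ denotes fixed powers of $1/\eta$ that do not depend on $r$. While $\|W\|\leq p$, equation \eqref{eq:normal} reads, in the original time,
\[
 \dot V+L_1y=-\mu\bar D_2V-rB(V,V)+\mathcal R/r,\qquad \|\mathcal R/r\|_{-1}\leq2r^2\|V\|_1.
\]
Apply $\ell$, divide by $\mu$ and use \eqref{eq:exact}. This gives
\begin{equation}\label{eq:defect}
 |e|\leq C(\|y\|_1+r|z|).
\end{equation}
Applying $I-\iota\ell$ instead, and using \eqref{eq:lady}, gives $\|\dot y+L_1y\|_{-1}\leq Cr(|z|+\|y\|_1)$. Pair this with $y$, use \eqref{eq:coercive} and Young's inequality, and divide by $\mu$:
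\begin{equation}\label{eq:rest}
 Y'+(Cr)^{-1}\|y\|_1^2\leq Cr|z|^2 .
\end{equation}
Since $Y\leq\|y\|_1^2$ and $1/\eta\ll1/r$, the bounds \eqref{eq:defect} and \eqref{eq:rest} imply (S2).

\emph{General fields.} Introduce $\zeta\in\R^{n\times n}$. In each monomial of degree at least three, replace one product $z_az_b$ by $p^4\zeta_{ab}$, and call the result $\tilde F(z,\zeta)$. For $p\ll\Omega\ll\hat p$, consider
\[
 \hat F(z,\zeta)=\big(\tilde F(z,\zeta),\ \Omega(p^{-4}z\otimes z-\zeta)\big).
\]
Its degree is at most $\max(2,d-1)$, and its dimension $n+n^2$ is even. We show that a $\hat p$-simulation of $\hat F$ is a $p$-simulation of $F$. Applying this step $d-1$ times completes the proof.

Let $(z,\zeta)$, $\hat Y$, $\hat e$ and $\hat\Sigma$ belong to the simulation of $\hat F$. Put
\[
 u=\zeta-p^{-4}z\otimes z,\qquad Y=\hat Y+|u|^2,\qquad \Sigma(b)=\hat\Sigma(b,p^{-4}b\otimes b).
\]
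Then (S3) holds. For $\|W\|\leq p$ we have $|z|,|\zeta|\leq2\|W\|$, so $\big||u|^2-|\zeta|^2\big|\leq20p^{-3}\|W\|^2$, which gives (S1). With $C=p^{O(1)}$ independent of $\Omega$,
\[
 |e|\leq C(|u|+|\hat e|),\qquad |u'+\Omega u|\leq C(|z|+|u|+|\hat e|).
\]
Hence $(|u|^2)'+\Omega|u|^2\leq4C^2\Omega^{-1}(|z|^2+|\hat e|^2)$. Adding $\hat Y'+\hat p(\hat Y+|\hat e|^2)\leq3(|z|^2+|u|^2)/\hat p$ gives (S2).
\end{pf}

Energy decay of the simulated system passes to every nearby perturbation of the flow.

\begin{lem}[Uniform decay]\label{lem:decay}
Let $(U,r,\tau)$ $p$-simulate $F$. Suppose that $z\cdot F(z)\leq-\sigma|z|^2$ for $|z|\leq\rho$, where $2/p\leq\sigma\leq1$ and $0<\rho\leq p$. If $\|W(0)\|\leq\rho/2$, then
\[
 \|W(s)\|^2\leq(1+3/p)e^{-\sigma s}\|W(0)\|^2\qquad(s\geq0).
\]
\end{lem}
\begin{pf}
While $|z|\leq\rho$ and $\|W\|\leq p$, property (S2) and $2|z||e|\leq p|e|^2+|z|^2/p$ give
\[
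 (|z|^2+Y)'\leq-(2\sigma-2/p)|z|^2-pY\leq-\sigma(|z|^2+Y).
\]
By (S1), both restrictions persist with strict inequality, and the estimate follows.
\end{pf}

\section{Inapproximability of retained energy}
An instance of ONE-IN-THREE consists of triples of Boolean variables. It asks for an assignment making exactly one member of each triple true, and is NP-complete \cite{schaefer}. By adding unused variables, we make their number $n$ a perfect square. Let $\nu\geq3$ bound the numbers of variables and triples. Following Ahmadi \cite{ahmadi}, encode the instance by the quartic
\[
 P(z)=\sum_a(1-z_a^2)^2+\sum_{(a,b,c)}(z_a+z_b+z_c+1)^2 .
\]
Satisfying assignments are zeros of $P$ in $\{\pm1\}^n$. If $P(z)<1/4$, each $z_a$ is within $1/2$ of its sign. At this sign vector, each expression $z_a+z_b+z_c+1$ is an even integer of modulus below two, hence zero. Therefore $P\geq1/4$ everywhere on unsatisfiable instances.

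We write $T_{1/2}=\inf\{t:M_t(R)\leq1/2\}$ for the halving time.

\begin{thm}[Retained energy]\label{thm:retained}
Given an instance and an integer $\lambda\geq3$, one can compute in time $(\nu\lambda)^{O(1)}$ a flow $U$ and positive rationals $R,\tau,\sigma$, all of height $(\nu\lambda)^{O(1)}$, with these properties.
\begin{enumerate}
\item On every instance, $\|w(0)\|\leq\lambda R$ implies $\|w(t)\|^2\leq(1+1/\lambda)e^{-\sigma t/\tau}\|w(0)\|^2$ for $t\geq0$.
\item On satisfiable instances, $M_t(R)\geq1-1/\lambda$ for $0\leq t\leq\lambda\tau$.
\item On unsatisfiable instances, $M_t(R)\leq2e^{-t/\tau}$ for $t\geq0$.
\end{enumerate}
Consequently, estimating $M_T(R)$ within any fixed additive error below $1/2$ is NP-hard. For some absolute $c>0$, so is approximating $M_T(R)$ within factor $\exp(H^c)$, or $T_{1/2}$ within factor $H^c$.
\end{thm}
\begin{pf}
Choose $\nu\lambda\ll1/\rho\ll p$ and $\sigma=\rho^3$. Apply Theorem~\ref{thm:sim} to
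\[
 F(z)=-(\sigma+4P(z))z,
\]
and put $R=r\sqrt n$. Lemma~\ref{lem:decay}, with radius $p$, gives the first property. On unsatisfiable instances it applies with rate one and gives the third.

Let $b$ be a satisfying assignment. Since $z$ is a bounded map, $\|\Sigma(ab)\|\to\infty$ as $a\to\infty$. By continuity, some $a>0$ has $\|\Sigma(ab)\|=\sqrt n$, and (S1) gives $|a^2-1|\leq1/p$. Start at $W(0)=\Sigma(ab)$ and put $\mathcal E=|z-b|^2+Y$. Then $\mathcal E(0)\leq n/p^2\leq\rho^2/2$. The polynomial $P$ vanishes to second order at $b$. While $\mathcal E\leq\rho^2$, we have $\|W\|<p$ by (S1), and (S2) gives
\[
 \mathcal E'\leq2|z-b||F(z)|+\frac{|z-b|^2+|z|^2}{p}=O_\nu(\rho^3).
\]
Thus $\mathcal E<\rho^2$ for $0\leq s\leq\lambda$. On this interval, $\|W\|^2/n\geq(1-\rho)^2/(1+1/p)\geq1-1/\lambda$.

Take $T=\lambda\tau$. For a fixed additive error below $1/2$, a large constant $\lambda$ lets comparison with $1/2$ decide the instance. For the multiplicative claims, take $\lambda=\nu$, so that $H=\nu^{O(1)}$. The two cases then differ by a factor of at least $e^\nu/3$ in $M_T(R)$ and at least $\nu/2$ in $T_{1/2}$. For small $c$ and large $\nu$, these ratios exceed the squares of the stated factors.
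\end{pf}

\section{Complexity of the minimal seed}
The definition of $R_*$ has no time horizon, so a perturbation may carry out an exponentially long computation before it decays. A \emph{network} is a map $f:\{\pm1\}^m\to\{\pm1\}^m$ whose components each depend on at most two coordinates. A forward orbit is \emph{safe} if its first coordinate always equals $1$. Deciding whether a safe orbit exists is PSPACE-hard (Appendix~\ref{app:network}).

We run the network with an oscillator as its clock. The oscillator dies if the stored state is unsafe or is not Boolean. This second test removes the spurious invariant sets of a continuous simulation.

\begin{thm}[Minimal seed]\label{thm:seed}
Given a network and an integer $\lambda\geq2$, one can compute in time $(m\lambda)^{O(1)}$ a locally exponentially stable flow $U$ and a positive rational $R$, both of height $(m\lambda)^{O(1)}$, such that
\[
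 R_*\leq R\quad\text{if a safe orbit exists},\qquad R_*\geq\lambda R\quad\text{otherwise}.
\]
Consequently, approximating $R_*$ within factor $H^c$ is PSPACE-hard for some absolute $c>0$.
\end{thm}
\begin{pf}
Extend each $f_j$ to a multilinear polynomial in its two variables. Its coefficients have modulus at most one. Choose
\[
 m\lambda\ll\Omega\ll\Gamma\ll1/\delta\ll p .
\]
The state consists of a clock $\chi\in\mathbb C$ and two registers $u^\pm\in\R^m$. With $g=\Gamma(1-|\chi|^2)$, define $F$ by
\begin{align}
 (u_j^\pm)'&=\Omega\big(|\chi|^2f_j(u^\mp)-u_j^\pm\big)
 +\big(1+\Omega^2|\chi\mp1|^2\big)u_j^\pm\big(|\chi|^2-(u_j^\pm)^2\big),\label{eq:bits}\\
 \chi'&=\big(i+g(1-g)-P\big)\chi,\label{eq:clock}\\
 P&=10^4\sum_\pm|\chi\mp1|^2\Big[(1-u_1^\pm)^2+\sum_j\big(1-(u^\pm_j)^2\big)^2\Big].\notag
\end{align}
This field has degree seven and vanishes at zero. Apply Theorem~\ref{thm:sim} and put $R=2mr$. The symmetric part of $DF(0)$ is at most $-2I$, so $z\cdot F(z)\leq-|z|^2$ on a ball of radius $\rho=\Gamma^{-O(1)}$. By Lemma~\ref{lem:decay}, every solution that reaches $\|W\|\leq\rho/2$ decays exponentially.

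\emph{Pointwise defects.} Suppose that $\|W(0)\|\leq2m\lambda$. Solve $\xi'=-\xi+e$ with $\xi(0)=0$, and put $\tilde z=z-\xi$. Then $\tilde z'=F(z)+\xi$, and (S2) gives
\[
 (|\xi|^2+Y/p)'\leq-(|\xi|^2+Y/p)+|z|^2/p^2 .
\]
Initially, $\tilde z$ lies in the region $|\chi|\leq\rho_0=3m\lambda$, $|u_j^\pm|\leq\rho_1=10\Omega\rho_0^2$. While it stays there and $\|W\|\leq p$, the last inequality yields $|\xi|^2=O_\Omega(1/p)$ and $Y=O_\Omega(1)$. Hence
\begin{equation}\label{eq:pointwise}
 \|W\|<p,\qquad |\xi|\leq\delta,\qquad |\tilde z'-F(\tilde z)|\leq\delta .
\end{equation}
The field points into this region with speed at least one. At $|\chi|=\rho_0$ this follows from \eqref{eq:clock}. At $|u_j^\pm|=\rho_1$, the term containing $f_j$ is at most $0.4\rho_1^3$, and the restoring term is at least $0.9\rho_1^3$. Thus \eqref{eq:pointwise} holds for all time. From now on, $\chi$ and $u^\pm$ are the coordinates of $\tilde z$.

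\emph{Holding and copying.} Assume that $|g|\leq2$. Then $\theta=\arg\chi$ satisfies $\theta'=1+O(\delta)$. We state two facts for $u^+$. The same facts hold for $u^-$ with $\theta$ shifted by $\pi$.

Suppose that all register coordinates have modulus at most two and $|\chi-1|\geq\Omega^{-1/4}/3$. For $u_j^+\in[1/2,2]$, equation \eqref{eq:bits} gives
\begin{equation}\label{eq:hold}
 |u_j^+-1|'\leq-\tfrac1{12}\Omega^{3/2}|u_j^+-1|+O(\Omega),
\end{equation}
and symmetrically near $-1$. Such a coordinate keeps its sign. After time $O(\Omega^{-3/2}\log\Omega)$, it is \emph{held} within $O(\Omega^{-1/2})$ of that sign.

Next consider a half-turn $-\pi/2\leq\theta\leq\pi/2$. Suppose that $u^-$ stays coordinatewise within $1/50$ of $b\in\{\pm1\}^m$, and that $|u_j^+|\leq2$ initially. Then $|\chi|^2f_j(u^-)$ is within $1/10$ of $f_j(b)$, so the bound $|u_j^+|\leq2$ persists. Say $f_j(b)=1$, the other case being symmetric. For $|\theta|\leq\Omega^{-2/3}$, the last term of \eqref{eq:bits} is $O(\Omega^{2/3})$. There $(u_j^+)'\geq\Omega/4$ whenever $u_j^+\leq1/2$, so $u_j^+$ reaches $1/2$ by $\theta=0$. It cannot recross this level during the half-turn, since both terms of \eqref{eq:bits} are positive there. By \eqref{eq:hold}, the value is \emph{copied}:
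\begin{equation}\label{eq:copy}
 u_j^+=f_j(b)+O(\Omega^{-1/2})\qquad(\Omega^{-1/4}\leq\theta\leq\pi/2).
\end{equation}

\emph{A safe orbit exists.} Let it start at $b$. Take $W(0)$ to be the image under $\Sigma$ of $\chi=-i$, $u^+=u^-=b$. By (S1) and continuity along the ray, $\|W(0)\|\leq2m$. As long as $|g|\leq2$, induction over half-turns shows that one register is held while the other receives the next state of the orbit. All register coordinates stay bounded by two. Each $u^\pm$ is coordinatewise within $O(\Omega^{-1/2})$ of a state of the safe orbit, except when $|\chi\mp1|=O(\Omega^{-1/4})$. Therefore $P=O(m\Omega^{-1/2})\leq1/8$.

The radial rate $g(1-g)-P$ is then at least $1/8$ at $g=1/2$ and at most $-2$ at $g=-1$. Hence $g$ stays in $[-1,1/2]$ forever. The solution does not decay, and $R_*\leq R$.

\emph{No safe orbit exists.} Consider any solution with $\|W(0)\|\leq2m\lambda$. Suppose first that $g\geq2$ at some time. Thereafter $|\chi|'\leq-2|\chi|+\delta$, so eventually $|\chi|\leq\delta$. Equation \eqref{eq:bits} then gives $|u_j^\pm|'\leq-\Omega|u_j^\pm|+O_\Omega(\delta)$. By \eqref{eq:pointwise} and (S2), eventually $|z|=O_\Omega(\delta)$ and $Y=O_\Omega(\delta^2)$. The solution reaches $\|W\|\leq\rho/2$ and decays.

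Suppose instead that $g<2$ forever. Since $|\chi|'\leq-1$ whenever $g\leq-1$, we have $|g|\leq2$ from some time on. After that time, $|\chi|=1+O(1/\Gamma)$, and the speeds of $\theta$ and the registers are $O_\Omega(1)$. If $P>2$ at any later time, then $P\geq1$ on an interval of length $\Omega^{-O(1)}$. On that interval $|\chi|'\leq-1/2$, which contradicts $|\chi|=1+O(1/\Gamma)$. Thus $P\leq2$ at all later times.

During a half-turn about $\chi=1$, we have $|\chi+1|\geq1$. The bound $P\leq2$ and continuity then keep $u^-$ within $1/50$ of a single Boolean vector $b$, with $b_1=1$. At the start of the half-turn, it also gives $|u_j^+|\leq2$. By \eqref{eq:copy}, the Boolean vector of the next half-turn is $f(b)$. Repeating this argument produces a safe orbit, a contradiction. Hence $R_*\geq2m\lambda r=\lambda R$.

Finally take $\lambda=m$, so that $H=m^{O(1)}$. For small $c$ we have $H^{2c}<\lambda$, and an approximation within factor $H^c$ separates the two cases.
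\end{pf}

\noindent\textit{Remark.} Local exponential stability implies linear stability, so the hardness does not come from a linear instability. Since $R$ and $1/R$ are polynomially bounded, it does not come from exponentially small amplitudes either.

\section{Conclusion}
The hardness of retained energy found in \cite{source} for quadratic models holds for the two-dimensional Navier--Stokes equations themselves, with fixed domain and viscosity and a steady force. The minimal seed problem is PSPACE-hard. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method estimates $M_T(R)$ within a fixed error below $1/2$ for all steady flows. Unless $\mathrm P=\mathrm{PSPACE}$, none approximates $R_*$ within a constant factor. This applies equally to direct optimization and to convex relaxations.

\noindent\textbf{Future work.} The remainder in \eqref{eq:normal} is not small at large amplitude, so our argument does not classify global stability. It also leaves open flows driven only by walls, for which the base flow cannot be prescribed freely.

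\appendices
\section{Mean stress of four interacting waves}\label{app:stress}
We construct the function $\psi$ used in Lemma~\ref{lem:stress}. Take the four pairs $(K,K')$ given by
\[
 \big((1,0),(0,1)\big),\quad 10^2\big((1,0),(0,-1)\big),\quad
 10^4\big((1,1),(-1,1)\big),\quad 10^6\big((1,1),(1,-1)\big).
\]
In each pair, the vectors are orthogonal and have equal length. Put $K''=-2K-K'$, and let $\mathcal K$ contain all $\pm K,\pm K',\pm K''$. For each pair, choose a real trigonometric polynomial $a(x)$ and set
\[
 \psi_K=\psi_{K'}=1,\qquad \psi_{K''}=ia(x),
\]
with conjugate amplitudes at the opposite wave vectors.

If at most four elements of $\mathcal K$ sum to zero, the separation of scales forces the elements of each scale to sum to zero. They therefore consist of opposite pairs, or equal $\pm\{K,K,K',K''\}$ for one scale. In particular, $\sigma_1=\sigma_3=0$.

Write the fields $v_q$ in \eqref{eq:cell} through stream functions, and let $k\times l=k_1l_2-k_2l_1$. Taking curls shows that a wave $k\in\mathcal K$ contributes the following factors when it is the first, an intermediate or the last wave of a sequence:
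\begin{equation}\label{eq:rules}
 -i\psi_k\frac{v_0\cdot k}{|k|^2},\qquad
 \psi_k\frac{(k\times l)(|l|^2-|k|^2)}{|k+l|^4},\qquad
 2\psi_k\,k^\perp\otimes k^\perp .
\end{equation}
Here $l$ is the sum of the preceding waves. Negating a sequence conjugates its amplitude product, changes the sign of the first geometric factor, and preserves the others. For opposite pairs the amplitude product is real, so these sequences cancel. This gives $\sigma_2=0$, and leaves only the orderings of $\pm\{K,K,K',K''\}$ in $\sigma_4$.

Put $\varsigma=(K\times K')/|K|^2=\pm1$. By \eqref{eq:rules}, an ordering contributes zero if its first two waves are $\{K,K\}$ or $\{K,K'\}$. It also contributes zero if they are $\{K',K''\}$, because their sum is parallel to the third wave $K$. Both orders of $\{K,K''\}$ have second geometric factor $-\varsigma$, and their first geometric factors sum to
\[
 -i\Big(\frac{v_0\cdot K}{|K|^2}+\frac{v_0\cdot K''}{5|K|^2}\Big)=-i\,\frac{v_0\cdot(3K-K')}{5|K|^2}.
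\]
A third wave $K$ has factor $-\varsigma$ and leaves the last factor $2K\otimes K$. A third wave $K'$ has factor $\varsigma$ and leaves $2K'\otimes K'$. The amplitude product is $ia$. Adding the negated sequences, this scale contributes
\[
 \frac45\,a(x)\,\big(v_0\cdot(3K-K')\big)\,\frac{K\otimes K-K'\otimes K'}{|K|^2}
\]
to $\sigma_4(x)v_0$. In the notation of \eqref{eq:stress}, the first two scales give $\beta$ along $(3,-1)$ and $(3,1)$, with $\alpha=0$. The last two give $\alpha$ along $(4,2)$ and $(2,4)$, with $\beta=0$. These four directions are independent. Every $(\alpha,\beta)$ is therefore obtained by taking the four functions $a$ to be fixed rational linear combinations of its components.

\section{Reduction from polynomial space}\label{app:network}
Fix a deterministic polynomial-space machine and an input. Encode configurations by bit strings, make halting configurations stationary, and extend the successor map to all strings. Choose a polynomially bounded $q$ such that the machine halts within $2^q-1$ steps. Define a map $\Phi$ on pairs $(C,j)$ of a string and a counter modulo $2^q$. If $j=0$, it returns the initial configuration and counter $1$. Otherwise it advances both entries by one step. Call a pair \emph{bad} if $j=0$ and $C$ is not accepting.

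If the machine accepts, the orbit of the initial pair contains no bad pair. If it rejects, every orbit contains one, because every counter eventually resets.

Compute $\Phi$, together with a flag equal to $1$ exactly when its argument is not bad, by a layered circuit of polynomial size and fan-in two. Let the first layer read from the output layer. Updating all gates simultaneously defines a network, whose first coordinate is the flag. If the circuit has $d$ layers, its output layer follows an orbit of $\Phi$ at times $0,d,2d,\dots$. A safe orbit therefore implies acceptance. Conversely, if the machine accepts, load every layer with the values it computes on the initial pair. The flag then equals $1$ forever.

\end{document}
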